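# Privacy-Preserving Two-Level Quantization with Optimal Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic quantizer (SQ) in federated learning typically rounds each entry of a model update to one of its two neighboring levels. Nguyen et al. recently optimized this rounding under a privacy constraint that compares inputs in the same cell. We ask how fine the grid can be if $(\epsilon,\delta)$-differential privacy must also hold across cells and the entries may be rounded jointly. For $\ell_p$-sensitivity $\rho$ with $1\le p\le2$, fixed $\epsilon$, and $\delta\to0$, we prove that the smallest step is $(2c_p(\theta)+o(1))\rho\log(1/\delta)/\epsilon$. Here $\delta^{-\theta}$ is an effective dimension, set by the model size and the device's resolution, and $c_p$ is an explicit function that rises from $1$ to $p$. It reaches $p$ at $\theta=p^{-p/(p-1)}$ and is constant thereafter. Thus, under $\ell_2$-sensitivity, joint rounding beats element-wise rounding in growing dimensions up to $\delta^{-1/4}$, and beyond that point further dimensions cost nothing to first order. The optimal step is attained by a simple rejection sampler whose distortion is asymptotically that of rounding to the nearest level.

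## I. Introduction

Devices in federated learning (FL) clip and quantize their model updates before transmission, often with different numbers of bits. A common SQ sends each entry to one of the two endpoints of the cell that contains it [1], [2]. We call this a *two-level SQ*. Its error never exceeds one step, and its randomness is a possible source of differential privacy (DP) [3].

Nguyen et al. [1] chose the two rounding probabilities to minimize distortion while making inputs *in the same cell* hard to distinguish. Changing one record, however, can move an entry into another cell, where a previously impossible output becomes possible. This raises a question about the whole class: *how fine can the grid of a two-level SQ be if privacy must hold across cells, and does it help to round the entries jointly?* We answer both parts, including the leading constant.

### A. Related Works

Many private quantizers allow outputs far from the input [4], [5], and so give up the one-step error bound. Unbiased two-level rounding offers $(0,\delta)$-DP [6], but needs a step of order $\rho/\delta$.

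In one dimension, our question is essentially settled by truncated Laplace noise [7] and optimal partition selection [8]. In our normalization they give the constant $1$. Truncating the $K$-norm mechanism [9] gives the same constant in dimension $d=o(\log(1/\delta))$. For $\ell_2$-sensitivity in larger dimensions, the standard approach is Gaussian noise with a union bound over the entries, as in [10]. It gives the constant $2\sqrt{1+\log d/\log(1/\delta)}$.

Two lines of work are closest to ours. Harrison and Manurangsi [11] construct element-wise selection probabilities for $\ell_p$-bounded contributions by sharing both privacy parameters among the entries. Their optimality theorem concerns a single changed entry. Steinke and Ullman [12], Ghazi et al. [13], and Dagan and Kur [14] avoid the union bound under $\ell_\infty$-sensitivity, the last with bounded noise, and obtain errors optimal up to constant factors. To our knowledge, no earlier work determines the constant for $1<p\le2$ in high dimension or identifies when dependence between entries improves it.

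We borrow several ideas. Penalizing the largest error comes from the $\ell_\infty$ mechanism of [12]. Using a squared Lipschitz cutoff to control Hellinger distance in every dimension is in the spirit of [15]. Our concentration bound uses Marton's conditioning argument [16] with an inequality from [17]. The converse is guided by finite de Finetti theorems [18] and by perfect bin packing of decreasing densities [19].

### B. Summary of Contributions

- We design a two-level SQ that is private across cells. It rounds the entries independently and then accepts or rejects the result according to the largest error. Its distortion is asymptotically that of nearest-level rounding.
- We prove a matching lower bound for all two-level SQs, with arbitrary dependence between entries. The main tool is a multiplicative de Finetti bound that remains informative for events of probability about $\delta$, even when the dimension is far below $1/\delta$.
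- We obtain the optimal step for every dimension and every resolution of at least two bits (Theorem 1). For $p=2$, the constant is $1$ throughout $d=\delta^{-o(1)}$, never exceeds $2$, and has a phase transition at effective dimension $\delta^{-1/4}$.

Section II sets up the problem, Section III gives the quantizer, and Section IV gives the converse and the main theorem. Section V evaluates the constant and Section VI concludes. Proofs are in the appendices.

*Notation:* Logarithms are natural unless marked otherwise, $L=\log(1/\delta)$, and $x_+=\max\{x,0\}$. For $p>1$, we write $q=p/(p-1)$. The restriction of $\mathbf u$ to an index set $\mathcal I$ is $\mathbf u_{\mathcal I}$. Relative entropy is denoted by $\mathrm{KL}$. Implied constants may depend on fixed parameters, but not on $L$, the dimension, or the resolution.

## II. Differentially Private Two-Level Quantization

### A. Quantizer Model and Differential Privacy

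The clipped update lies in $\mathcal X=\{\mathbf a\in\mathbb R^d:\|\mathbf a\|_s\le C\}$, where $s\in[1,\infty]$. The choice in [1] is $s=1$. A $b$-bit device uses the levels
$$z_j=-C+(j-1)\Delta,\qquad \Delta=\frac{2C}{2^b-1},\qquad j=1,\dots,2^b.$$
The cells are $[z_j,z_{j+1})$, with the last one closed. Zero is the midpoint of the central cell. We assume $b\ge2$, since one bit gives only one cell.

**Definition 1.** A *two-level SQ* is a randomized map $\mathcal Q$ on $\mathcal X$ such that $\mathcal Q(\mathbf a)_i$ is always an endpoint of the cell containing $a_i$. It is *element-wise* if it applies one scalar rule independently to every entry.

**Definition 2.** $\mathcal Q$ is *$(\epsilon,\delta)$-DP for $\ell_p$-sensitivity $\rho$* if
$$\Pr[\mathcal Q(\mathbf a)\in\mathcal S]\le e^\epsilon\Pr[\mathcal Q(\mathbf a')\in\mathcal S]+\delta$$
for all $\mathcal S$ and all $\mathbf a,\mathbf a'\in\mathcal X$ with $\|\mathbf a-\mathbf a'\|_p\le\rho$.

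Since $\mathcal X$ is convex, iteration gives group privacy. If $\|\mathbf a-\mathbf a'\|_p\le n\rho$ for an integer $n$, then
$$\Pr[\mathcal Q(\mathbf a)\in\mathcal S]\le e^{n\epsilon}\big(\Pr[\mathcal Q(\mathbf a')\in\mathcal S]+n\delta\big).\tag{1}$$

*Remark 1.* The SQ of [1] selects the farther endpoint with probability $1/(1+e^{\epsilon_1})$. Take $a<z_j\le a'$ arbitrarily close to an interior level. The output $z_{j+1}$ has this probability under $a'$ and probability zero under $a$. Hence Definition 2 forces $\delta\ge1/(1+e^{\epsilon_1})$ for every $\rho>0$ and every finite $\epsilon$. The within-cell guarantee therefore does not extend across cells.

Let $\Gamma$ be the infimum of $\Delta/\rho$ over all $(\epsilon,\delta)$-DP two-level SQs with given $b$ and $d$. Let $\Gamma^{\rm ew}$ be the infimum over element-wise SQs. By scaling, only the ratio $\Delta/\rho$ matters, and any ratio above a feasible one is feasible. Define the *effective dimension* and its exponent by
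$$D=\min\{d,2^{sb}\},\qquad \theta=\frac{\log D}{L},\tag{2}$$
with $D=d$ when $s=\infty$.

### B. The Step-Size Constant

For $1<p\le2$, $\theta\in[0,1]$, and $\alpha\in(0,1]$, put
$$g(r)=\begin{cases}\alpha r,&0<r<\theta,\\ 1-\alpha+\alpha r,&\theta\le r\le1,\end{cases}\tag{3}$$
and
$$J(\alpha,\theta)=\int_0^1g(r)^{-1/q}dr=\frac p\alpha\Big[1+(\alpha\theta)^{1/p}-(1-\alpha+\alpha\theta)^{1/p}\Big].$$
The constant in our result is
$$c_p(\theta)=\inf_{0<\alpha\le1}J(\alpha,\theta).\tag{4}$$
We set $c_p(\theta)=p$ for $\theta\in(1,\infty]$, and $c_1\equiv1$.

**Lemma 1.** Let $1<p\le2$ and $\theta_p=p^{-q}$. Then $\theta_p<1/2$. The function $c_p$ is continuous and nondecreasing, $c_p(0)=1$, and $c_p(\theta)=p$ if and only if $\theta\ge\theta_p$. For $0<\theta\le\theta_p$, the infimum in (4) is attained at an $\alpha$ for which $\kappa=g^{-1-1/q}$ satisfies
$$\int_0^\theta r\kappa(r)\,dr=\int_0^{1-\theta}r\kappa(1-r)\,dr.\tag{5}$$

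*Proof.* See Appendix A.

## III. Privacy-Preserving Quantization Algorithm

### A. Quantizer Design

Let $1<p\le2$ and normalize $\rho=1$. Fix design parameters $\alpha,\vartheta\in(0,1]$. Define
$$S=\frac{pL}{\alpha\epsilon},\qquad \tau_0=S(\alpha\vartheta)^{1/p},\qquad h=S(1-\alpha+\alpha\vartheta)^{1/p}-\tau_0,\qquad \tau_1=S-h.$$
Then $\tau_0\le\tau_1=J(\alpha,\vartheta)L/\epsilon$. We use the step $\Delta=2R$, where $R=\tau_1+4$. For $t\ge0$, let
$$V(t)=\frac L\alpha\Big(\frac tS\Big)^p,\qquad F(t)=\frac{\min\{1,(R-1-t)_+\}^2}{1+e^{V(t)}}.$$
We also write $V(t)=(t/\sigma)^p$, where $\sigma=(p/\epsilon)(L/\alpha)^{1/q}$. Finally, define the penalty
$$\psi(t)=\begin{cases}0,&t\le\tau_0,\\ V(t+h)-V(t)-(1-\alpha)L/\alpha,&t>\tau_0.\end{cases}$$
It is continuous, and it is nondecreasing because $V$ is convex.

> **Algorithm 1: Two-Level SQ with a Largest-Error Penalty**
>
> **Input:** $\mathbf a\in\mathcal X$.
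> 1. Let $t_i\in[0,R]$ be the distance from $a_i$ to the midpoint of its cell.
> 2. Independently for each $i$, let $y_i$ be the far endpoint with probability $F(t_i)$ and the near endpoint otherwise.
> 3. Compute $T=\|\mathbf y-\mathbf a\|_\infty-R$.
> 4. Output $\mathbf y$ with probability $e^{-\psi(T)}$. Otherwise return to Step 2.

At a midpoint, either endpoint may be called far, since $F(0)=1/2$. When $\alpha=1$, the penalty vanishes and the algorithm is element-wise. A smaller $\alpha$ spends less privacy on independent rounding and uses the savings to suppress the largest error.

Write $U=V+\psi$. Direct calculation gives $V(\tau_0)=\vartheta L$ and $U(\tau_1)=L$, as well as
$$V'=\epsilon\Big(\frac{\alpha V}L\Big)^{1/q},\qquad U'\le\epsilon\Big(1-\alpha+\frac{\alpha U}L\Big)^{1/q}\quad\text{a.e.}\tag{6}$$
For large $L$, the functions $V$, $U$, and $\psi$ are $2\epsilon$-Lipschitz on $[0,R+1]$.

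### B. Privacy Analysis

Fix inputs $\mathbf a$ and $\mathbf a'=\mathbf a+\mathbf u$ with $\|\mathbf u\|_p\le1$. Let $P=\prod_iP_i$ and $P'=\prod_iP_i'$ be the corresponding laws in Step 2. For an index set $\mathcal K$, define the privacy loss
$$\ell_{\mathcal K}=\sum_{i\in\mathcal K}\log\frac{P_i(y_i)}{P'_i(y_i)}.$$
Call the entries in $\mathcal I=\{i:t_i\le R-3\}$ *interior*. The cutoff in $F$ does not affect them under either input.

**Lemma 2.** There is $\zeta=O(L^{1-p})$ such that, for all $\mathcal K\subseteq\mathcal I$ and $r\in[0,1]$,
$$P\big[\ell_{\mathcal K}>\epsilon(\alpha r)^{1/q}\|\mathbf u_{\mathcal K}\|_p+\zeta\big]\le e^{-rL}.$$

*Proof.* See Appendix B.

This bound explains (3). If one entry takes a value of probability $e^{-rL}$, the others need only be controlled up to probability $e^{-(1-r)L}$. They then use a share $\alpha(1-r)$ of the budget in Hölder's inequality, which leaves $1-\alpha+\alpha r$ for the exceptional entry.

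**Lemma 3.** Fix $\epsilon,\alpha,\vartheta$ and let $L\to\infty$. Suppose that $\alpha=1$ or $\limsup(\log D)/L<\vartheta$. Then Algorithm 1 accepts in each pass with probability $1-o(1)$, uniformly over inputs, and is $(\epsilon+o(1),O(L^2)e^{-L})$-DP.

*Proof.* See Appendix C.

The expected cost is therefore $O(d)$ arithmetic and sampling operations.

### C. Quantization Distortion Analysis

Choosing the far endpoint adds $(R+t_i)^2-(R-t_i)^2=4Rt_i$ to the squared error. Under the conditions of Lemma 3, this happens with probability at most $2e^{-V(t_i)}$ for large $L$. Since $te^{-V(t)}\le\sigma$, every input and every entry satisfy
$$\mathbb E|\mathcal Q(\mathbf a)_i-a_i|^2\le\min_j|z_j-a_i|^2+O(\Delta^2L^{-1/p}).\tag{7}$$

*Remark 2.* For an entry uniform in its cell, (7) gives distortion $(1+o(1))\Delta^2/12$. No quantizer on this grid, private or not, can go below $\Delta^2/12$. The distortion of the SQ in [1] tends to $\Delta^2/3$ as $\epsilon_1\to0$.

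## IV. Converse Analysis and Optimal Step Size

### A. Lower Bound Analysis

We first show that a dependent quantizer behaves almost like an independent one after conditioning. The additive error in the usual finite de Finetti theorem [18] is of the order of the inverse dimension, which can be much larger than $\delta$. We use the following multiplicative substitute.

**Lemma 4.** Let $L\to\infty$ and $L^3\le m\le e^L$. Let $W_1,\dots,W_{2m}$ be exchangeable with values in a fixed finite alphabet, and suppose that $\Pr[W_1=\omega_0]$ is bounded away from zero. There is an event $\mathcal E$, determined by $W_{m+1},\dots,W_{2m}$, with the following properties.

1. $\Pr[W_1=\omega_0,\mathcal E]\ge L^{-O(1)}$.
2. Put $w(\omega)=\Pr[W_1=\omega\mid\mathcal E]$. Fix $k$ and let $K=60^k$. If $L$ is large and $w(\omega_i)\ge L^3/m$ for $2\le i\le k$, then
$$\frac1K\prod_{i=1}^kw(\omega_i)-e^{-L^2/9}\le\Pr[W_i=\omega_i,\ i\le k\mid\mathcal E]\le K\prod_{i=1}^kw(\omega_i)+e^{-L^2/9}.\tag{8}$$

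*Proof.* See Appendix D.

The first letter in (8) may be arbitrarily rare. This matches the single exceptional entry in Algorithm 1. We next pass to a limiting function $v$ that describes the probability of rounding away from the input, on the scale $\delta^{v}$.

**Lemma 5.** Fix $1<p\le2$, $\theta\in(0,\theta_p]$, and $0<c<\bar c<2c$. Suppose that, along a sequence $\delta\to0$, there are $(\epsilon,\delta)$-DP two-level SQs with $\Delta/\rho\le2cL/\epsilon$. Assume either that $\liminf(\log D)/L\ge\theta$, or that the SQs are element-wise and $D\to\infty$. Then there is a $1$-Lipschitz function $v:[0,\bar c]\to[0,1]$ with $v(0)=0$ and $v(\bar c)=1$ such that
$$\min\Big\{1,\sum_{i=1}^kv(x_i')\Big\}\le\sum_{i=1}^kv(x_i)+\|\mathbf x-\mathbf x'\|_p\tag{9}$$
for all $k\ge1$ and all $\mathbf x,\mathbf x'\in[0,\bar c]^k$ with $v(x_i),v(x_i')<\theta$ for $i\ge2$.

*Proof.* See Appendix E.

**Lemma 6.** If a function with the properties in Lemma 5 exists, then $\bar c\ge c_p(\theta)$.

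*Proof.* See Appendix F.

Lemma 6 has a bin-packing interpretation. A position $x$ is an item of size $v(x)$ and value $|v'(x)|^q$. By (9), items of total size below one have total value at most one, provided that at most one of them has size $\theta$ or more.

### B. Optimal Step Size

**Theorem 1.** Fix $\epsilon>0$, $p\in[1,2]$, and $s\in[1,\infty]$. As $\delta\to0$, uniformly over $b\ge2$ and $d\ge1$,
$$\boxed{\ \Gamma=\big(2c_p(\theta)+o(1)\big)\frac{\log(1/\delta)}{\epsilon},\qquad \theta=\frac{\log\min\{d,2^{sb}\}}{\log(1/\delta)}.\ }$$
If also $D\to\infty$, however slowly, then
$$\Gamma^{\rm ew}=(2p+o(1))\frac{\log(1/\delta)}\epsilon .$$

*Proof.* See Appendix G.

For $p>1$ and $D\to\infty$, joint rounding reduces the step by the factor $p/c_p(\theta)$. This factor equals $p$ at $\theta=0$ and equals one exactly when $\theta\ge\theta_p$.

In terms of resolution, the feasibility boundary for a $b$-bit device is
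$$2^b-1=(1+o(1))\frac{\epsilon C}{c_p(\theta)\rho\log(1/\delta)}.$$
Devices training the same model can lie on different sides of the phase transition. For $p=2$ and $d\ge2^{sb}$, it occurs at $b=\log_2(1/\delta)/(4s)$.

*Remark 3.* The converse also covers unquantized mechanisms. Suppose that an $(\epsilon,\delta)$-DP mechanism on $\mathbb R^d$ always has $\ell_\infty$ error at most $R$. Rounding its output to the nearest level of a grid with $\Delta>2R$ gives a two-level SQ. Taking $s=\infty$ shows that $R\ge(c_p((\log d)/L)-o(1))\rho L/\epsilon$.

## V. Numerical Results

For $p=2$, put $y=(1-\alpha+\alpha\theta)^{1/2}$. The condition $\partial_\alpha J=0$ becomes $(\alpha\theta)^{1/2}=(1-y)^2/y$. Below the transition, the optimal curve is therefore
$$\theta=\frac{(1-y)^3}{1-3y+4y^2},\qquad c_2(\theta)=\frac{2y}{1-3y+4y^2},\qquad \frac12\le y\le1.$$
Table I evaluates these formulas. Its entries are limits as $\delta\to0$, not simulations.

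**Table I.** Limiting values of $\epsilon\Delta/(2\rho L)$ for $p=2$ and $D=d\to\infty$.

| $\theta$ | $0$ | $1/64$ | $1/10$ | $1/4$ | $1$ | $\infty$ |
|---|---|---|---|---|---|---|
| Gaussian noise, union bound | 2 | 2.016 | 2.098 | 2.236 | 2.828 | $\infty$ |
| Best element-wise SQ | 2 | 2 | 2 | 2 | 2 | 2 |
| Best two-level SQ | 1 | 1.5 | 1.875 | 2 | 2 | 2 |
| Optimal $\alpha$ | $\to0$ | $4/9$ | $32/45$ | 1 | 1 | 1 |

## VI. Conclusion

Two-level quantization can be private across cells, and we determined the finest grid on which this is possible. The optimal step depends on dimension and resolution through a single exponent, and stops growing once that exponent reaches $p^{-p/(p-1)}$. On such a grid, privacy has no first-order cost in distortion. The result is asymptotic in $\delta$ with $\epsilon$ fixed. Second-order terms, sensitivities with $p>2$, and the effect of the quantizer's bias on learning are not addressed here.

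## Appendix A: Proof of Lemma 1

Since $\log p\ge1-1/p=1/q$, we have $\theta_p\le1/e<1/2$.

The function $g$ is at most one and is pointwise nonincreasing in $\theta$. Hence $c_p\ge1$ and $c_p$ is nondecreasing. Moreover,
$$J(\sqrt\theta,\theta)\le p\theta^{1/p-1/(2q)}+(1-\sqrt\theta)^{-1/q}\longrightarrow1\qquad(\theta\downarrow0).$$
This gives $c_p(0)=1$ and continuity at zero. For $\theta>0$, the function $J$ is jointly continuous and $J\ge p\theta^{1/p}\alpha^{-1/q}$. The infimum is thus attained, locally uniformly away from $\alpha=0$, and is continuous in $\theta$.

Because $g$ is affine in $\alpha$, the function $J$ is convex in $\alpha$, and
$$\partial_\alpha J=-\frac1q\Big[\int_0^\theta r\kappa(r)dr-\int_\theta^1(1-r)\kappa(r)dr\Big].$$
At $\alpha=1$, we get $J=p$ and $\partial_\alpha J=\theta^{-1/q}-p$. So $\alpha=1$ is optimal exactly when $\theta\ge\theta_p$. For $0<\theta\le\theta_p$, the derivative vanishes at the minimizer, which is (5). ∎

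## Appendix B: Proof of Lemma 2

Extend $V$ to an odd function. For $i\in\mathcal I$, let $\xi_i$ indicate the endpoint that is far from $a_i$, and put $V_i=V(t_i)$. The probabilities of $\xi_i=1$ under the two inputs are
$$\pi_i=\frac1{1+e^{V_i}},\qquad\pi_i'=\frac1{1+e^{V_i+\beta_i}},\qquad\beta_i=V(t_i\pm u_i)-V(t_i),$$
with the appropriate sign. Subadditivity of $t^{p-1}$ gives
$$|\beta_i|\le V(t_i+|u_i|)-V(t_i)\le\frac p\sigma|u_i|V_i^{1/q}+\frac{|u_i|^p}{\sigma^p}.\tag{10}$$
Also $|\beta_i|\le2\epsilon$.

The loss of entry $i$ equals $\beta_i(\xi_i-\pi_i)+\mathrm{KL}(\pi_i\|\pi_i')$. The last term is the Bregman divergence of $z\mapsto\log(1+e^{-z})$, whose second derivative is at most $e^{-z}$. Using (10), $V_i^{2/q}e^{-V_i}\le1$, and $p\le2$, we obtain
$$\mathrm{KL}(\pi_i\|\pi_i')\le\tfrac12\beta_i^2e^{-V_i+|\beta_i|}=O(|u_i|^p\sigma^{-p}).$$
Therefore
$$\ell_{\mathcal K}\le\sum_{i\in\mathcal K}\beta_i(\xi_i-\pi_i)+O(\sigma^{-p}).\tag{11}$$

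We use the following inequality [17]. For $0<\pi\le1/2$ and $\pi+\mu\in[0,1]$,
$$\mathrm{KL}(\pi+\mu\|\pi)\ge\frac{\log((1-\pi)/\pi)}{1-2\pi}\,\mu^2,$$
where the coefficient is $2$ at $\pi=1/2$.

Let $\mathcal A$ be any event with $P(\mathcal A)>e^{-rL}$, and put $\mu_i=\mathbb E[\xi_i\mid\mathcal A]-\pi_i$. Relative entropy with respect to a product measure dominates the sum of the marginal relative entropies. Since $|\mu_i|\le1$ and $q\ge2$,
$$rL>\mathrm{KL}\big(P(\cdot\mid\mathcal A)\,\|\,P\big)\ge\sum_{i\in\mathcal K}V_i\mu_i^2\ge\sum_{i\in\mathcal K}V_i|\mu_i|^q.$$
By (10), (11), and Hölder's inequality,
$$\mathbb E[\ell_{\mathcal K}\mid\mathcal A]\le\frac p\sigma(rL)^{1/q}\|\mathbf u_{\mathcal K}\|_p+\zeta=\epsilon(\alpha r)^{1/q}\|\mathbf u_{\mathcal K}\|_p+\zeta,$$
where $\zeta=O(\sigma^{-p})=O(L^{1-p})$. The event in the lemma cannot satisfy this inequality, so its probability is at most $e^{-rL}$. ∎

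## Appendix C: Proof of Lemma 3

*Acceptance.* Let $Z=\mathbb E_P[e^{-\psi(T)}]$. If $\alpha=1$, then $Z=1$. Otherwise, note that $t_i\le|a_i|$, because $t_i$ is the distance to the nearest midpoint and zero is a midpoint. For finite $s$, the number of entries with $t_i>\tau_0$ is thus at most
$$\min\{d,(2^bR/\tau_0)^s\}=O(D).\tag{12}$$
For $s=\infty$ it is at most $d=D$. Rejection requires one of these entries to be rounded far. Hence $1-Z\le O(D)e^{-\vartheta L}=e^{-\Omega(L)}$.

The output law is $Pe^{-\psi(T)}/Z$. Let $\mathcal B$ be the complement of $\mathcal I$, and let $T',Z',t_i'$ refer to $\mathbf a'$. The privacy loss of the output is
$$\ell_{\mathcal B}+\big(\ell_{\mathcal I}+\psi(T')-\psi(T)\big)+\log(Z'/Z),\tag{13}$$
and the last term is $o(1)$. Define the *weight* of an event $\mathcal A$ as $\mathbb E_P[e^{-\psi(T)}\mathbf 1_{\mathcal A}]$. It suffices to show that (13) is at most $\epsilon+o(1)$ outside an event of weight $O(L^2)e^{-L}$.

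*Entries near a level.* For $i\in\mathcal B$, both inputs have the same near level, and $t_i,t_i'\in[\tau_1,R]$. If they lie in different cells, both are within distance one of that level, so $F(t_i)=F(t_i')=0$. Otherwise they also share the far level.

On $[\tau_1,R]$, the function $\sqrt F$ has Lipschitz constant $O(e^{-V(\tau_1)/2})$. So does $\sqrt{1-F}$, because $F\le1/2$. Squared Hellinger distance is subadditive over products, and $\|\mathbf u\|_2\le1$. Thus
$$\sum_{\mathbf y_{\mathcal B}}\Big(\sqrt{P_{\mathcal B}(\mathbf y_{\mathcal B})}-\sqrt{P'_{\mathcal B}(\mathbf y_{\mathcal B})}\Big)^2=O(e^{-V(\tau_1)}).$$
Each term with $\ell_{\mathcal B}>1/L$, including those with infinite loss, is at least $(1-e^{-1/(2L)})^2P_{\mathcal B}(\mathbf y_{\mathcal B})$. Therefore
$$P[\ell_{\mathcal B}>1/L]=O(L^2)e^{-V(\tau_1)}.$$
If $\alpha=1$, this is $O(L^2)e^{-L}$. If $\alpha<1$ and all entries of $\mathcal B$ are rounded near, then (12) gives $\ell_{\mathcal B}\le2\sum_{i\in\mathcal B}F(t_i')=e^{-\Omega(L)}<1/L$. So $\ell_{\mathcal B}>1/L$ forces $T\ge\tau_1$, and this event has weight
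$$O(L^2)e^{-V(\tau_1)-\psi(\tau_1)}=O(L^2)e^{-L}.$$

*Interior entries and the penalty.* Let $\mathcal J=\{j:|u_j|>1/L\}$, so that $|\mathcal J|\le L^2$. Put $r_j=\min\{1,U(t_j)/L\}$. Define $\mathcal A_0=\{\ell_{\mathcal I}>\epsilon+\zeta\}$. For $j\in\mathcal J$, let $\mathcal A_j$ be the event that entry $j$ is rounded far and
$$\ell_{\mathcal I\setminus\{j\}}>\epsilon\big(\alpha(1-r_j)\big)^{1/q}\|\mathbf u_{\mathcal I\setminus\{j\}}\|_p+\zeta.$$
By Lemma 2, $\mathcal A_0$ has weight at most $e^{-L}$. On $\mathcal A_j$ we have $T\ge t_j$. Independence under $P$ and Lemma 2 bound its weight by
$$F(t_j)e^{-\psi(t_j)}e^{-(1-r_j)L}\le e^{-U(t_j)-(1-r_j)L}\le e^{-L}.$$

Consider an output outside all these events, and choose $j$ maximizing $|y_j-a_j'|$. If $j$ is rounded near under $\mathbf a$, then $T'\le1$ and $\psi(T')=0$. If $j\notin\mathcal J$, then $T'\le T+1/L$. In both cases the middle term of (13) is at most $\epsilon+\zeta+2\epsilon/L$.

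In the remaining case, $j\in\mathcal J$ is rounded far, and
$$\psi(T')-\psi(T)\le\psi(t_j+|u_j|)-\psi(t_j).$$
Entry $j$ contributes at most $V(t_j+|u_j|)-V(t_j)$ to $\ell_{\mathcal I}$, and contributes nothing if $j\in\mathcal B$. On $[t_j,t_j+1]$ we have $U\le r_jL+O(1)$. By (6), the middle term of (13) is at most
$$\begin{aligned}
&U(t_j+|u_j|)-U(t_j)+\ell_{\mathcal I\setminus\{j\}}\\
&\quad\le\epsilon\Big[(1-\alpha+\alpha r_j)^{1/q}|u_j|+(\alpha-\alpha r_j)^{1/q}\|\mathbf u_{\mathcal I\setminus\{j\}}\|_p\Big]+o(1)\\
&\quad\le\epsilon+o(1),
\end{aligned}$$
where the last step is Hölder's inequality. The discarded events have total weight $O(L^2)e^{-L}$. All estimates are uniform in $\mathbf a$ and $\mathbf a'$. ∎

## Appendix D: Proof of Lemma 4

Let $N_\omega$ and $N'_\omega$ count the letter $\omega$ in the first and second halves. Given $N_\omega+N'_\omega=n$, its positions form a uniform $n$-subset of $\{1,\dots,2m\}$. Hoeffding's inequality for sampling without replacement [20] bounds the conditional probability of $|N_\omega-n/2|>n/4$ by $2e^{-n/8}$. Let $\mathcal G$ be the event that
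$$\frac13\le\frac{N_\omega+L^2}{N'_\omega+L^2}\le3\qquad\text{for every }\omega.$$
These inequalities are automatic when $n\le L^2$. Hence $\Pr[\mathcal G^c]=O(e^{-L^2/8})$.

Partition the sample space according to the vector $(\lfloor\log_2(N'_\omega+L^2)\rfloor)_\omega$. There are $L^{O(1)}$ parts. Choose the part $\mathcal E$ maximizing $\Pr[W_1=\omega_0,\mathcal E]$. This proves property 1 and gives $\Pr[\mathcal G^c\mid\mathcal E]\le e^{-L^2/9}$.

There are numbers $\nu_\omega\ge1$ such that $N_\omega+L^2\in[\nu_\omega/3,6\nu_\omega]$ on $\mathcal E\cap\mathcal G$. Since $m\le e^L$, for large $L$,
$$mw(\omega)+L^2=\mathbb E[N_\omega+L^2\mid\mathcal E]\in[\nu_\omega/4,7\nu_\omega].$$
Consequently, if $mw(\omega)\ge L^3$, then on $\mathcal E\cap\mathcal G$,
$$\frac1{30}\le\frac{N_\omega-n}{mw(\omega)}\le30\qquad(0\le n<k).\tag{14}$$

Given the second half and all the counts, the first half is uniformly ordered. The conditional probability that it starts with $\omega_1,\dots,\omega_k$ is
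$$\frac{N_{\omega_1}}m\prod_{i=2}^k\frac{(N_{\omega_i}-n_i)_+}{m-i+1},\qquad n_i=|\{l<i:\omega_l=\omega_i\}|.$$
By (14), on $\mathcal E\cap\mathcal G$ this is within a factor $K$ of $(N_{\omega_1}/m)\prod_{i\ge2}w(\omega_i)$. Both expressions always lie in $[0,1]$. Taking expectations given $\mathcal E$ proves (8). ∎

## Appendix E: Proof of Lemma 5

After decreasing $\rho$ and rescaling, assume that $\rho=1$ and $\Delta=2cL/\epsilon$. The set $\mathcal X$ contains a coordinate cube $[-\Delta,\Delta]^{d'}$, where
$$d'=\min\big\{d,\lfloor((2^b-1)/2)^s\rfloor\big\}\ge\lfloor3^{-s}D\rfloor$$
for finite $s$, and $d'=d$ for $s=\infty$. Put $m=\min\{\lfloor d'/2\rfloor,\lfloor e^L\rfloor\}$. Under the first assumption of the lemma, $\liminf(\log m)/L\ge\theta$.

For $\mathbf x\in[-\bar c,\bar c]^{2m}$, apply the SQ to $-\mathbf xL/\epsilon$, padded with zeros. Let $Y_i$ indicate that output $i$ is positive. Since $\bar cL/\epsilon>\Delta/2$, the two-level property forces $Y_i=0$ when $x_i=\bar c$ and $Y_i=1$ when $x_i=-\bar c$. This property and privacy are preserved by two operations:

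- permuting the $2m$ entries at random before quantization and undoing the permutation afterwards;
- replacing $(\mathbf x,\mathbf Y)$ by $(-\mathbf x,\mathbf 1-\mathbf Y)$.

We apply the first operation, so that the map is permutation equivariant.

Fix $n$ and draw $X_1,\dots,X_{2m}$ independently and uniformly from $\mathcal N_n=\{\bar cj/n:j\in\mathbb Z,\ |j|\le n\}$. The pairs $W_i=(X_i,Y_i)$ are exchangeable. Using the second operation if needed, we have $\Pr[W_1=(0,1)]\ge1/(4n+2)$. Apply Lemma 4 with $\omega_0=(0,1)$, and write $w_x=w((x,1))$. Pass to a subsequence on which
$$v_n(x)=\lim\min\{1,-L^{-1}\log w_x\}$$
exists for every $x\in\mathcal N_n$. Then $v_n(0)=0$ and $v_n(\bar c)=1$.

For fixed $k$ and $\mathbf x\in\mathcal N_n^k$, let $\Pi(\mathbf x)=\Pr[W_i=(x_i,1),\ i\le k\mid\mathcal E]$. Once $X_{k+1},\dots,X_{2m}$ are fixed, $\mathcal E\cap\{Y_1=\dots=Y_k=1\}$ is a set of outputs that does not depend on $X_1,\dots,X_k$. Apply (1) to this set, average over the fixed inputs, and divide by $\Pr[\mathcal E]\ge L^{-O(1)}$. This gives
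$$\Pi(\mathbf x)\le e^{\|\mathbf x-\mathbf x'\|_pL+\epsilon}\big(\Pi(\mathbf x')+e^{-L+o(L)}\big).$$
If $v_n(x)<\theta$, then eventually $w_x\ge L^3/m$. So when $v_n(x_i),v_n(x_i')<\theta$ for $i\ge2$, (8) applies to both tuples and yields
$$\prod_iw_{x_i}\le e^{\|\mathbf x-\mathbf x'\|_pL+o(L)}\Big(\prod_iw_{x_i'}+e^{-L}\Big).\tag{15}$$
Taking exponents proves (9) for $v_n$ when $\sum_iv_n(x_i)<1$. Otherwise (9) is trivial.

Under the element-wise assumption, take $\mathcal E$ to be the whole space instead of using Lemma 4. Then $\Pi(\mathbf x)=\prod_iw_{x_i}$ exactly, and $m\to\infty$. Thus (15) again holds for every fixed $k$.

The case $k=1$ shows that $v_n$ is $1$-Lipschitz. Interpolate it linearly. By the Arzelà–Ascoli theorem, a subsequence of $(v_n)$ converges uniformly on $[0,\bar c]$ to a function $v$. The conditions $v(x_i),v(x_i')<\theta$ are strict, so they hold for $v_n$ at the nearest grid points when $n$ is large. Hence (9) passes to the limit. ∎

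## Appendix F: Proof of Lemma 6

Let $\mathcal R$ be the set of interior points at which $v$ is differentiable. Take $x_1,\dots,x_k\in\mathcal R$, with repetitions allowed, such that $\sum_iv(x_i)<1$ and $v(x_i)<\theta$ for $i\ge2$. Apply (9) to $\mathbf x'=\mathbf x+\eta\mathbf u$ and let $\eta\downarrow0$. This gives $\sum_iv'(x_i)u_i\le\|\mathbf u\|_p$ for every $\mathbf u$, so
$$\sum_i|v'(x_i)|^q\le1.\tag{16}$$

For $0\le r<1$, define
$$H(r)=\sup\Big\{\sum_i|v'(x_i)|^q:\ x_i\in\mathcal R,\ v(x_i)<\theta,\ \sum_iv(x_i)\le r\Big\},$$
where the supremum is over finite lists, including the empty list. The function $H$ is nondecreasing and takes values in $[0,1]$. Concatenating lists shows that $H(r)+H(r')\le H(r+r')$ when $r+r'<1$. In particular, $(\lceil1/r\rceil-1)H(r)\le1$, so $H(r)\le2r$ for $0<r\le1/2$.

Put $G(r)=H(r)$ for $r<\theta$, and $G(r)=1-H((1-r)^-)$ for $\theta\le r<1$, where the minus sign denotes a left limit. The definition of $H$ and (16) give $|v'(x)|^q\le G(v(x))$ whenever $x\in\mathcal R$ and $v(x)<1$.

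Let $\phi_M=\min\{M,G^{-1/q}\}$ on $[0,1)$ and $\phi_M(1)=0$. Change of variables for the Lipschitz function $v$ gives
$$\int_0^1\phi_M(r)dr=\int_0^{\bar c}\phi_M(v(x))v'(x)dx\le\bar c.$$
Let $M\to\infty$, and take $\alpha$, $g$, and $\kappa$ from Lemma 1. Convexity of $z\mapsto z^{-1/q}$ yields
$$\bar c\ge\int_0^1G^{-1/q}\ge c_p(\theta)-\frac1q\int_0^1\kappa\,(G-g).\tag{17}$$
The last integral converges because $H(r)\le2r$ near zero. We show that it is nonpositive.

The monotone function $H$ equals its left limit almost everywhere. Hence, for $\gamma=\alpha$,
$$\int_0^1\kappa(G-g)=\int_0^\theta\kappa(r)\big(H(r)-\gamma r\big)dr-\int_0^{1-\theta}\kappa(1-r)\big(H(r)-\gamma r\big)dr.\tag{18}$$
By (5), the right side does not depend on $\gamma$, so we may choose $\gamma$ freely.

Let $\Phi(x)=\int_0^xH$. Superadditivity gives
$$2\Phi(x)=\int_0^x\big(H(r)+H(x-r)\big)dr\le xH(x).$$
Thus $\Phi(x)/x^2$ is nondecreasing, a fact that goes back to [21]. Choose $\gamma=2\Phi(1-\theta)/(1-\theta)^2$. Then, for every $x\in[0,1-\theta]$,
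$$\int_0^x\big(H(r)-\gamma r\big)dr\le0,\qquad\int_x^{1-\theta}\big(H(r)-\gamma r\big)dr\ge0.\tag{19}$$

On $(0,\theta)$, the weight $\kappa(r)$ is positive and decreasing. It is therefore a nonnegative mixture of indicators of intervals $(0,x)$ with $x\le\theta\le1-\theta$. By (19), the first integral on the right of (18) is nonpositive.

On $(0,1-\theta)$, the weight $\kappa(1-r)=(1-\alpha r)^{-1-1/q}$ is positive and increasing. It is a nonnegative mixture of indicators of intervals $(x,1-\theta)$, so the second integral is nonnegative. Hence (18) is nonpositive, and (17) gives $\bar c\ge c_p(\theta)$. ∎

## Appendix G: Proof of Theorem 1

By compactness and continuity of $c_p$, it suffices to consider sequences with $\delta\to0$ and $\theta\to\theta_\infty\in[0,\infty]$.

*Upper bounds.* Let $p>1$. If $\theta_\infty<\theta_p$, choose $\vartheta$ slightly above $\theta_\infty$, and let $\alpha$ minimize $J(\cdot,\vartheta)$. Otherwise, and for the element-wise claim, choose $\alpha=\vartheta=1$.

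Fix $\eta\in(0,1)$ and run Algorithm 1 with $(1-\eta)\epsilon$ and $(1+\eta)L$ in place of $\epsilon$ and $L$. By Lemma 3, it is $(\epsilon,\delta)$-DP for all sufficiently small $\delta$, and
$$\frac\Delta\rho=2J(\alpha,\vartheta)\frac{(1+\eta)L}{(1-\eta)\epsilon}+8.$$
Now let $\eta\downarrow0$ and, in the first case, $\vartheta\downarrow\theta_\infty$. This gives both upper bounds.

For $p=1$, note that an SQ private for $\ell_{\tilde p}$-sensitivity $\rho$ with $\tilde p>1$ is also private for $\ell_1$-sensitivity $\rho$. Use the element-wise bound and let $\tilde p\downarrow1$.

*Lower bounds.* At the input $\mathbf 0$, one sign of the first output entry has probability at least $1/2$. That sign is impossible once the first input entry is moved slightly more than $\Delta/2$ in the opposite direction. With $n=\lfloor\Delta/(2\rho)\rfloor+1$, (1) gives $1/2\le ne^{n\epsilon}\delta$. Hence $\Gamma^{\rm ew}\ge\Gamma\ge(2-o(1))L/\epsilon$. This settles both claims for $p=1$, and the claim for $\Gamma$ when $\theta_\infty=0$.

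Now let $p>1$ and $\theta_\infty>0$. Suppose that $\Gamma<2cL/\epsilon$ along a subsequence, with $c<c_p(\theta_\infty)$. Choose $\bar c$ with $c<\bar c<\min\{2c,c_p(\theta_\infty)\}$. Lemmas 5 and 6, applied with the exponent $\min\{\theta_\infty,\theta_p\}$, give
$$\bar c\ge c_p(\min\{\theta_\infty,\theta_p\})=c_p(\theta_\infty),$$
a contradiction. For element-wise SQs with $D\to\infty$, the same argument applies with the exponent $\theta_p$, whatever the value of $\theta_\infty$. It gives the constant $c_p(\theta_p)=p$. ∎
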